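# Beyond the Tail Quantile: Single-Copy Certification of the Harmonic State at the Exact Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

For the harmonic distribution $q_i=1/(iL)$ on $[d]$, the cost of identity testing at distance $\varepsilon$ is set by the index, about $d^{1-\varepsilon}$, at which the tail mass drops to $\varepsilon$. We show that this rule fails when the unknown is a quantum state measured one copy at a time. For $\varepsilon$ bounded away from $1$ and $d$ large, we determine within constant factors the number of adaptive single-copy measurements needed to certify $\sigma=\operatorname{diag}(q)$ at trace distance $\varepsilon$. For fixed $\varepsilon\le(1+\sqrt3)/3$ it is

$$\Theta\Big((\log d)\,d^{\frac32\left(1-(\sqrt3-1)\varepsilon\right)}\Big).$$

This is polynomially more than the $d^{\frac32(1-\varepsilon)}$ that the tail quantile predicts. For larger $\varepsilon$ the exponent is nonlinear. The hard alternatives thin the tail to low rank and put what survives in superposition with the head. A Gaussian transport argument shows that adaptive measurements cannot detect them, and a water-filling inequality gives a matching tester. For an arbitrary state, the same tools give a concave program that locates the testing radius within an additive $\eta$, up to a factor $\operatorname{poly}(\log d,1/\eta)$ in copies.

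## 1 Introduction

State certification is the quantum form of identity testing. A tester knows a state $\sigma$ on $\mathbb C^d$ and receives copies of an unknown state $\rho$. It must decide whether $\rho=\sigma$ or the trace distance exceeds $\varepsilon$. With single-copy measurements, the worst-case cost is $\Theta(d^{3/2}/\varepsilon^2)$ (Chen, Huang, Li & Liu, 2022). If both states are promised to be diagonal, the problem is classical identity testing.

The harmonic spectrum

$$q_i=\frac1{iL},\qquad L=\sum_{i=1}^d\frac1i \tag{1}$$

is a severe test of instance-optimal bounds, because rescaling $\varepsilon$ by a constant changes the power of $d$. In *Closing the Harmonic Gap*, Dewasurendra proves that its classical complexity at fixed $\varepsilon\le1/3$ is $\Theta(L\sqrt{m_q(\varepsilon)})$. Here $m_q(\varepsilon)\asymp d^{1-\varepsilon}$ is the largest index followed by mass at least $\varepsilon$. The same formula holds whenever $q_i\asymp1/(iL)$. In effect, one evaluates the worst-case rate at the tail quantile.

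We ask how far this principle extends. For single-copy certification it predicts the exponent $\frac32(1-\varepsilon)$. The prediction is wrong. An alternative can use the tail twice: first by removing its mass from almost all directions, and then by making the displaced mass coherent with the head. Coherence adds distance while leaving the head submatrix unchanged. We determine how much distance can be hidden this way.

**Contributions.**

1. We give the single-copy complexity of the harmonic state within constant factors, for large $d$ and $\varepsilon$ bounded away from $1$. The radius is not rescaled. The formula changes at $\varepsilon\asymp1/L$ and at $\varepsilon=(1+\sqrt3)/3$.
2. We introduce a coherent-thinning prior, with a short proof that it fools adaptive measurements.
3. We locate the radius of every state within an additive $\eta$, at a cost of $\operatorname{poly}(\log d,1/\eta)$ in copies.
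4. We exhibit two Zipfian spectra whose tail quantiles agree within a constant factor and whose single-copy complexities differ polynomially.

## 2 Related Work

**Classical testing at the exact radius.** The bounds of Valiant & Valiant (2017) match after a constant rescaling of the radius, and Canonne (2024) asked for this loss to be removed. Dewasurendra removes it for Zipfian nulls. The preprint *Tilt and Hide* (2026) treats all nulls and confidence levels. We borrow three ideas from Dewasurendra: pairing a head test with a tail collision test, analyzing the pair by water filling, and grading the thinning across scales.

**Instance-optimal certification.** Chen, Li & O'Donnell (2022) give single-copy bounds in terms of a truncated spectrum. Chen, Huang, Li & Liu (2022) extend the lower bound to adaptive measurements. The lower bounds discard mass of order $\varepsilon$ and the upper bounds discard mass of order $\varepsilon^2$, which leaves the gap in Table 1. O'Donnell & Wadhwa (2025) have the same two truncations for entangled measurements. Wadhwa & Chen (2026) study measurements on a limited number of copies.

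Testing pairs of eigenvalue buckets and perturbing off-diagonal blocks are both due to Chen, Li & O'Donnell. Their off-diagonal instance keeps the diagonal blocks fixed. For flat blocks of masses $a,b$ and dimensions $r\le D$, positivity then limits the off-diagonal trace norm to $\sqrt{abr/D}$. Thinning the larger block lets us reach $\sqrt{ab}$.

**Adaptive lower bounds.** Chen, Huang, Li & Liu analyze Gaussian priors through matrix martingales. We instead bound the divergence in each round by the information gathered in earlier rounds. Acharya et al. (2022) used this strategy for classical interactive protocols. We carry it out by coupling purifications through the transport inequality of Talagrand (1996).

Table 1: The harmonic spectrum at a small fixed $\varepsilon$. The middle rows omit logarithmic factors.

| Result | Setting | Bound |
|---|---|---|
| Dewasurendra | classical, matching | $\Theta(L\,d^{(1-\varepsilon)/2})$ |
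| Chen–Huang–Li–Liu | single-copy, lower | $d^{3/2-O(\varepsilon)}$ |
| Chen–Li–O'Donnell | single-copy, upper | $d^{3/2-\Omega(\varepsilon^2)}$ |
| Theorem 1 | single-copy, matching | $\Theta(L\,d^{\frac32(1-(\sqrt3-1)\varepsilon)})$ |

## 3 Setup and Main Results

Write $\sigma=\operatorname{diag}(q)$ with $q$ nonincreasing. For a coordinate set $S$, let $\rho_S$ be the principal submatrix, padded with zeros when needed. Intervals denote the integers they contain. Matrix norms are Schatten norms, and $d_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Logarithms are natural.

A tester measures each copy with a finite-outcome POVM, chosen using earlier outcomes and private randomness. Let $N(\sigma,\varepsilon)$ be the least positive number of copies with which a tester accepts $\sigma$ and rejects every $\rho$ with $d_{\rm tr}(\rho,\sigma)>\varepsilon$, each with probability at least $2/3$.

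For $a,b\ge0$, the matrix $\begin{pmatrix}0&\sqrt{ab}\\ \sqrt{ab}&b\end{pmatrix}$ has eigenvalues $-g(a,b)$ and $f(a,b)$, where

$$g(a,b)=\frac{\sqrt{b^2+4ab}-b}{2},\qquad f(a,b)=b+g(a,b).$$

Put $F(b)=f(\min\{b/2,1-b\},b)$. This is an increasing bijection of $[0,1]$, with inverse

$$\beta(\varepsilon)=\begin{cases}(\sqrt3-1)\,\varepsilon,&\varepsilon\le\frac{1+\sqrt3}3,\\[4pt] \frac12\Big(1+\varepsilon-\sqrt{(1-\varepsilon)(1+3\varepsilon)}\Big),&\varepsilon\ge\frac{1+\sqrt3}3.\end{cases}$$

**Theorem 1 (The harmonic state).** *Fix $\varepsilon_0<1$. There are $c,C,d_0>0$, depending only on $\varepsilon_0$, such that the following holds. Let $\sigma$ have spectrum (1), with $d\ge d_0$. For $0<\varepsilon\le\varepsilon_0$, put $m=de^{-\beta(\varepsilon)L}$ and $x=\varepsilon L$. Then*

$$c\,Lm^{3/2}\max\{1,x^{-2}\}\le N(\sigma,\varepsilon)\le C\,Lm^{3/2}\max\{1,x^{-2}\}.$$

*In particular, $N(\sigma,\varepsilon)=\Theta_\varepsilon\big((\log d)\,d^{\frac32(1-\beta(\varepsilon))}\big)$ for each fixed $\varepsilon\in(0,1)$.*

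Now let $q$ be any spectrum and $n\ge1$ a real number. Define the head $H_n=\{i:q_i>n^{-2/3}\}$ and the tail $T_n=[d]\setminus H_n$. A *plan* is a nonnegative array $(w_{ij})_{i\in H_n,\,j\in T_n}$ such that

$$\sum_iw_{ij}\le q_j,\qquad w_{ij}=0\ \text{ whenever }\ n^2q_i^2q_j>1.$$

It assigns tail mass to the head directions with which that mass will be coherent. Set

$$R_q(n)=q(T_n)+\max_{\text{plans }w}\ \sum_{i\in H_n}g\Big(q_i,\sum_jw_{ij}\Big). \tag{2}$$

**Theorem 2 (Every state, with additive slack).** *There is an absolute constant $C$ such that the following holds for every state $\sigma$ in dimension $d\ge2$, every $n\ge1$ and every $0<\eta\le1/2$. With $\Gamma=(\log(2d)/\eta)^C$,*

$$N(\sigma,R_q(n)+\eta)\le\Gamma n,\qquad\text{and}\qquad N(\sigma,R_q(n)-\eta)\ge n/\Gamma\ \text{ if }R_q(n)>\eta.$$

**Corollary 1 (The quantile does not determine the rate).** *For large $d$ there are two spectra with $1/(10iL)\le q_i\le10/(iL)$ and $m_q(1/3)=\Theta(d^{2/3})$ such that $N(\sigma,1/3)\ge d^{1.13}$ for one and $N(\sigma,1/3)\le d^{1.06}$ for the other.*

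Sections 4 and 5 derive Theorem 1 from four lemmas, which are proved in Appendices B–D. Appendix A records elementary facts about $g$, $F$ and harmonic sums. Appendix E proves Theorem 2 and Corollary 1.

## 4 The Two-Part Upper Bound

Both parts of the tester use one subroutine.

**Lemma 1 (Submatrix test).** *Suppose $q(S)\le\mu$, $0<\theta\le\mu$ and $\delta\le1/3$. A single-copy test with $O(\mu\sqrt{|S|}\,\theta^{-2}\log(1/\delta))$ copies distinguishes $\rho=\sigma$ from $\|\rho_S-\sigma_S\|_2>\theta$ with error at most $\delta$.*

We run a list of such tests, with errors summing to at most $1/3$, and accept if all of them accept. For soundness it is enough to show that a state satisfying every tested inequality is within $\varepsilon$ of $\sigma$.

Fix a head $H=[M]$, let $T=(M,d]$, and put $r=M^{3/2}/\sqrt d\le M$. Every interval $(t/2,t]$ has mass at most $2/L$.

**Head test.** Let $0<\xi\le1$. Partition $H$ into $S_j=(M2^{-j-1},M2^{-j}]$ for $1\le2^j\le M$. For each $j\le k$, test $S_j\cup S_k$ with $\mu=4/L$, $\theta=\xi2^{k/4}/(L\sqrt M)$ and $\delta=2^{-k}/100$. The total cost is

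$$O\Big(LM^{3/2}\xi^{-2}\sum_k(k+1)^22^{-k/2}\Big)=O(LM^{3/2}\xi^{-2}).$$

The $(j,k)$ block of $\rho-\sigma$ has rank at most $M2^{-k}$. The tested inequality therefore bounds its trace norm by $\xi2^{-k/4}/L$. Summing over blocks gives

$$\|\rho_H-\sigma_H\|_1=O(\xi/L). \tag{3}$$

**Tail purity test.** This part is run only if $r\ge1$. Partition $T$ into the nonempty sets $T_j=T\cap(d2^{-j-1},d2^{-j}]$. Test $T_j$ with $\mu=2/L$, $\theta=2^{-j/8}/(L\sqrt r)$ and $\delta=2^{-j}/100$. The total cost is $O(Lr\sqrt d)=O(LM^{3/2})$. Since $\sum_j\|\sigma_{T_j}\|_2=O(1/(L\sqrt M))$, the tested inequalities give

$$\sum_j\|\rho_{T_j}\|_2=O\big(1/(L\sqrt r)\big). \tag{4}$$

Neither part measures the entries joining $H$ to $T$. The next lemma controls them through positivity.

**Lemma 2 (Coherent water filling).** *Let $q$ be any spectrum, let $H=[M]$, and let the sets $T_j$ partition $T=[d]\setminus H$. For every state $\rho$ there are numbers $w_{ij}\ge0$, $i\in H$, such that*

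$$\sum_iw_{ij}\le\operatorname{tr}\rho_{T_j},\qquad\sum_iw_{ij}^2\le\|\rho_{T_j}\|_2^2,$$

$$d_{\rm tr}(\rho,\sigma)\le q(T)+2\|\rho_H-\sigma_H\|_1+\sum_{i\in H}g\Big(q_i,\sum_jw_{ij}\Big).$$

Write $\beta=\beta(\varepsilon)$ and let $K$ be a large constant. Suppose first that $\beta L\ge2K$. Take $\xi=1$, $y=\beta L-K$ and $M=\lfloor de^{-y}\rfloor\le e^Km$. The $O(1/L)$ terms below do not depend on $K$.

Put $w_i=\sum_jw_{ij}$. If $r\ge1$, then (4) gives $\|w\|_2=O(1/(L\sqrt r))$. By $g(a,b)\le\sqrt{ab}$ and Hölder's inequality,

$$\sum_{i\le r}g(q_i,w_i)\le\Big(\sum_{i\le r}q_i^{2/3}\Big)^{3/4}\|w\|_2^{1/2}=O(1/L).$$

If $r<1$, this sum is empty.

By (3), both $q(T)$ and $\operatorname{tr}\rho_T$ are at most $b:=(y+C_1)/L$, for an absolute constant $C_1$. Since $\log(M/r)=y/2+O(1)$ and $q(H)=1-y/L+O(1/L)$,

$$q((r,M])\le\min\{b/2,1-b\}+O(1/L).$$

The function $g$ is superadditive, monotone and $1$-Lipschitz in its first argument. Lemma 2 therefore gives

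$$d_{\rm tr}(\rho,\sigma)\le F(b)+O(1/L)\le\varepsilon-\frac{c(K-C_1)}L+O(1/L),$$

where $c>0$ depends only on $\varepsilon_0$. The right side is below $\varepsilon$ once $K$ is large.

If $\beta L<2K$, then $m\ge e^{-2K}d$. Run only the head test, with $M=d$ and $\xi$ a small constant times $\min\{1,x\}$. Then (3) gives $d_{\rm tr}(\rho,\sigma)\le\varepsilon$. This proves the upper bound in Theorem 1.

## 5 The Coherent-Thinning Lower Bound

**One block.** A *block* consists of disjoint coordinate sets $I$ and $S\neq\emptyset$ on which $q$ is positive, together with a probability vector $\pi$ of length $r$. If $I\ne\emptyset$, we require $r=|I|$ and $\pi_i=q_i/q(I)$. If $I=\emptyset$, then $r$ is arbitrary and $\pi$ is uniform. Put

$$a=q(I),\quad b=q(S),\quad\mu=a+b,\quad\lambda=\max_{j\in S}q_j,\quad p=\max_i\pi_i,\quad\Pi=\operatorname{diag}(\pi).$$

Let $G$ be an $|S|\times r$ matrix of independent standard complex Gaussians. Define

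$$W_G=\begin{pmatrix}\sqrt a\,\Pi^{1/2}\\ \sigma_S^{1/2}G\,\Pi^{1/2}\end{pmatrix},\qquad\widetilde W_G=\frac{\sqrt\mu\,W_G}{\|W_G\|_2},\qquad\omega_G=\widetilde W_G\widetilde W_G^*.$$

The upper rows are indexed by $I$ and are absent if $I=\emptyset$. We have $\mathbb E\,W_GW_G^*=\sigma_{I\cup S}$ and $\operatorname{tr}\omega_G=\mu$. The alternative replaces $\sigma_{I\cup S}$ by $\omega_G$.

**Lemma 3 (Distance).** $\ \mathbb E\big(f(a,b)-d_{\rm tr}(\omega_G,\sigma_{I\cup S})\big)_+\le3\sqrt{\mu r\lambda}$.

**Lemma 4 (Adaptive indistinguishability).** *Let $B\succeq0$ be a fixed matrix of trace $1-\mu$. Put $\ell=\log(e/\min_{i\in I\cup S}q_i)$, and suppose $n\lambda p\ell\le1/400$. For any $n$-copy tester, consider the transcript law under $B+\sigma_{I\cup S}$ and the mixture over $G$ of the transcript laws under $B+\omega_G$. Their total variation distance is*

$$O\big(\sqrt{n\lambda p}+np\sqrt{b\lambda}\big).$$

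**Several blocks.** Draw independent replacements on disjoint blocks. Trace distance adds across blocks. By Lemma 3 and Markov's inequality, with probability at least $0.99$,

$$d_{\rm tr}(\rho,\sigma)\ge\sum_{\rm blocks}f(a,b)-300\sum_{\rm blocks}\sqrt{\mu r\lambda}. \tag{5}$$

Now replace the blocks one at a time, conditioning on the earlier draws and absorbing them into $B$. This shows that the total variation between the null and mixture transcripts is at most the sum of the bounds in Lemma 4. If that sum is at most $1/4$ and the right side of (5) exceeds $\varepsilon$, then $N(\sigma,\varepsilon)>n$.

**The graded pairing.** Let $K\ge2$ be a large constant, and take $d$ large in terms of $K$ and $\varepsilon_0$. Implied constants in the following estimates depend on $\varepsilon_0$ but not on $K$. Put

$$y=\beta L+K,\qquad z=\log d-y,\qquad h=\min\{y/2,z\},\qquad J=\lfloor h\rfloor.$$

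Then $z=\Omega(L)$, $1\le h/J\le2$ and $2\le y/J=O(1)$. For $0\le j\le J$, set

$$\gamma_j=4\log\Big(1+\frac{\min\{j,J-j\}}4\Big),\qquad r_j=e^{z-jh/J},\qquad D_j=e^{z+jy/J+\gamma_j}.$$

The grading satisfies

$$\gamma_0=\gamma_J=0,\quad|\gamma_{j+1}-\gamma_j|\le1,\quad\sum_j(\gamma_{j+1}-\gamma_j)^2=O(1),\quad\sum_je^{-\gamma_j/2}=O(1). \tag{6}$$

For $j<J$, block $j$ pairs $I_j=(r_{j+1},r_j]$ with $S_j=(D_j,D_{j+1}]$. These are disjoint subsets of $[d]$, since $r_J\ge1$, $r_0=D_0$ and $D_J=d$. The ratio of the endpoints of each interval lies between $e$ and $O(1)$. By Appendix A, $La_j$ and $Lb_j$ lie in a fixed compact subset of $(0,\infty)$, and

$$La_j=\frac hJ+O(1/r_j),\qquad Lb_j=\frac yJ+\gamma_{j+1}-\gamma_j+O(1/r_j).$$

Also $|I_j|\le r_j$, $p_j=O(1/r_j)$ and $\lambda_j\le1/(LD_j)$.

*The alternatives are far.* Expand the smooth function $f$ around $(h/J,y/J)$. The terms linear in $\gamma_{j+1}-\gamma_j$ telescope to zero. The remainders sum to $O(1)$, by (6) and $\sum_j1/r_j=O(1)$. Homogeneity gives

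$$\sum_jf(a_j,b_j)\ge f(h/L,y/L)-O(1/L)\ge F(y/L)-O(1/L)\ge\varepsilon+\frac{cK-O(1)}L.$$

The loss in (5) is $O\big(L^{-1}\sum_j\sqrt{r_j/D_j}\big)=O(1/L)$. So the right side of (5) exceeds $\varepsilon$ for large $K$.

*The alternatives are hidden.* Take $n=\lfloor c_1Le^{3z/2}\rfloor$ with $c_1\le1$. Since $h\le y/2$, we have $r_j\sqrt{D_j}\ge e^{3z/2+\gamma_j/2}$. Therefore

$$np_j\sqrt{b_j\lambda_j}=O(c_1e^{-\gamma_j/2}),\qquad n\lambda_jp_j=O(c_1D_j^{-1/2}).$$

Lemma 4 applies because $D_j\ge e^z=d^{\Omega(1)}$ and $\ell=O(L)$. By (6), its bounds sum to $O(\sqrt{c_1})$. Choosing $c_1$ small and using $e^z=e^{-K}m$, we obtain

$$N(\sigma,\varepsilon)=\Omega(Lm^{3/2})\qquad(0<\varepsilon\le\varepsilon_0). \tag{7}$$

**Fine accuracy.** It remains to treat $x$ below a small absolute constant. For such $x$ and large $d$, testing against the maximally mixed state at trace distance $x$ needs $\Omega(d^{3/2}/x^2)$ adaptive single-copy measurements. This holds for any fixed error below $1/2$ (Chen, Huang, Li & Liu, 2022, Theorems 1.1 and 6.1).

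Since $q_d=1/(dL)$, we can write $\sigma=(1-1/L)\sigma'+(1/L)\,\mathrm{Id}/d$ for a state $\sigma'$. Given an unknown state $\omega$, feed a tester for $\sigma$ a copy of $\omega$ with probability $1/L$ and a copy of $\sigma'$ otherwise. This divides trace distance by $L$. With probability at least $0.99$, an $n$-copy tester consumes at most $100n/L$ copies of $\omega$. Hence $N(\sigma,\varepsilon)=\Omega(Ld^{3/2}x^{-2})$. Together with (7), this completes the proof of Theorem 1.

## 6 Why $\sqrt3$ Appears

This section is an informal reading of the proofs, ignoring logarithms. With $n$ copies, a tester controls the first $M=n^{2/3}$ coordinates. A tail block of dimension $D>M$ can be thinned without detection down to rank $n/\sqrt D$. The smallest available rank is thus $r=n/\sqrt d$, and the head indices that can be made coherent with the tail are those in $(r,M]$.

Since $M/r=\sqrt{d/M}$, this window is half as long as the tail on a logarithmic scale. Under the harmonic law it has half the mass. A tail of mass $b$ therefore yields distance equal to the top eigenvalue of

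$$b\begin{pmatrix}0&1/\sqrt2\\1/\sqrt2&1\end{pmatrix},\qquad\text{namely}\qquad\frac{1+\sqrt3}2\,b.$$

At $b=2/3$ the window reaches the first coordinate. Beyond that point its mass is $1-b$, which gives the second branch of $\beta$.

The grading $\gamma_j$ recovers the factor $L$. Without it, all blocks on the first branch would sit at the detection threshold together. With it, the detection costs are summable, and the loss in distance is only of second order.

## 7 Limitations and Conclusion

The constant-factor result is for the harmonic spectrum, and its constants depend on the distance of $\varepsilon$ from $1$. Theorem 2 covers all spectra, but its factor $\Gamma$ is polylogarithmic only when $1/\eta$ is. It does not give a constant-factor formula for every state and radius. We do not treat measurements on several copies at once.

The tail quantile determines the classical rate throughout the Zipf envelope, but it does not determine the single-copy rate. The missing quantity is the second term of (2), the distance gained from coherence between the tail and the head.

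## A Elementary Estimates

The function $\sqrt{b(b+4a)}$ is a geometric mean of linear functions. Hence $g$ is concave and homogeneous of degree one, and so it is superadditive:

$$\sum_ig(a_i,b_i)\le g\Big(\sum_ia_i,\sum_ib_i\Big).$$

Differentiation gives $0\le\partial_ag\le1$ and $\partial_bg\ge0$. The identity $g(g+b)=ab$ gives $g\le\min\{a,\sqrt{ab}\}$. Concavity and $g(a,0)=0$ give $g(a,b+t)\le g(a,b)+\sqrt{at}$. By Cauchy–Schwarz, if $\sum_ia_i\le1$ then

$$\sum_i|g(a_i,b_i)-g(a_i,b_i')|\le\Big(\sum_i|b_i-b_i'|\Big)^{1/2}. \tag{8}$$

We have $F(b)=\frac{1+\sqrt3}2b$ on $[0,\frac23]$ and $F(b)=\frac12\big(b+\sqrt{4b-3b^2}\big)$ on $[\frac23,1]$. Solving $F(b)=\varepsilon$ gives $\beta$. The slope of $F$ is nonincreasing and positive on $[0,1)$. It is therefore bounded below on $[0,(1+\beta(\varepsilon_0))/2]$ by a positive constant depending only on $\varepsilon_0$.

For real $1\le s<t$, partial summation gives

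$$\Big|\sum_{s<i\le t}\frac1i-\log\frac ts\Big|\le\frac1s.$$

If $t\ge2s$, the sum is also at least $\lfloor s\rfloor/(2s)\ge1/4$.

## B The Coherent Water-Filling Lemma

*Proof of Lemma 2.* Write $\rho=WW^*$ with $W$ square, and let $W_S$ denote the rows indexed by $S$. After multiplying $W$ on the right by a unitary, we may assume

$$W_H^*W_H=\operatorname{diag}(\alpha_1,\dots,\alpha_M,0,\dots,0),$$

where $\alpha_1\ge\dots\ge\alpha_M$ are the eigenvalues of $\rho_H$. Split column $i$ of $W$ into its head part $u_i$ and its tail part $v_i$. Let $w_{ij}$ be the squared norm of $v_i$ restricted to $T_j$.

For fixed $j$, the numbers $w_{ij}$ are diagonal entries of $W_{T_j}^*W_{T_j}$. That matrix has the same nonzero eigenvalues as $\rho_{T_j}$, which proves the two constraints.

Next,

$$\rho-\rho_H=\sum_{i=1}^d\begin{pmatrix}0&u_iv_i^*\\v_iu_i^*&v_iv_i^*\end{pmatrix}.$$

For $i\le M$, the negative part of term $i$ has trace $g(\alpha_i,\|v_i\|^2)$. For $i>M$ we have $u_i=0$, so the term is positive semidefinite. The trace of the positive part is subadditive. Apply this to $\sigma-\rho=\sigma_T+(\sigma_H-\rho_H)-(\rho-\rho_H)$ to get

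$$d_{\rm tr}(\rho,\sigma)\le q(T)+\|\sigma_H-\rho_H\|_1+\sum_{i\le M}g(\alpha_i,\|v_i\|^2).$$

The inequality of Mirsky (1960) for sorted eigenvalues gives $\sum_{i\le M}|\alpha_i-q_i|\le\|\rho_H-\sigma_H\|_1$. Since $g$ is $1$-Lipschitz in its first argument, the lemma follows. $\square$

## C Details of the Upper Bound

We use Lemma 6.2 of Chen, Li & O'Donnell (2022). In dimension $D$, it distinguishes equality with a known state from Hilbert–Schmidt distance greater than $\theta$, with error $\delta$, using $O(\sqrt D\,\theta^{-2}\log(1/\delta))$ single-copy measurements.

*Proof of Lemma 1.* Let $s=q(S)$ and $s'=\operatorname{tr}\rho_S$. First measure the projector onto $S$ and test $s'=s$ against $|s'-s|>\theta/4$. Since $s,\theta\le\mu$, Chernoff's bound shows that $O(\mu\theta^{-2}\log(1/\delta))$ copies suffice.

The remaining alternatives satisfy $|s'-s|\le\theta/4$ and $\theta<\|\rho_S-\sigma_S\|_2\le s+s'$. They exist only if $s>3\theta/8$, and then $s'\ge s/3$. They also satisfy

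$$\Big\|\frac{\rho_S}{s'}-\frac{\sigma_S}s\Big\|_2\ge\frac{\|\rho_S-\sigma_S\|_2-|s-s'|}{s}>\frac{3\theta}{4s}.$$

The cited test needs $O(s^2\sqrt{|S|}\,\theta^{-2}\log(1/\delta))$ copies of the conditional state. Projecting $O(s\sqrt{|S|}\,\theta^{-2}\log(1/\delta))$ copies of $\rho$ onto $S$ supplies them, except with probability $\delta/3$. Run each of the two tests with error $\delta/3$. $\square$

## D Details of the Thinning Lower Bound

### D.1 Each block is far

*Proof of Lemma 3.* If $r\lambda>b$, then $f(a,b)\le b+\sqrt{ab}\le2\sqrt{\mu r\lambda}$ and we are done. So assume $r\lambda\le b$, which implies $r\le|S|$.

Put $V=\sigma_S^{1/2}G/\sqrt b$. Write its polar decomposition as $V=U|V|$, with $U$ an isometry. Let $W'$ be $W_G$ with the lower rows replaced by $\sqrt b\,U\Pi^{1/2}$. Then $\|W'\|_2^2=\mu$.

Every entry of $V^*V-\mathrm{Id}$ has second moment $\sum_{j\in S}q_j^2/b^2\le\lambda/b$. Since $(t-1)^2\le(t^2-1)^2$ for $t\ge0$,

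$$\mathbb E\|W_G-W'\|_2^2=b\,\mathbb E\operatorname{tr}\Pi(|V|-\mathrm{Id})^2\le b\,\mathbb E\operatorname{tr}\Pi(V^*V-\mathrm{Id})^2\le r\lambda.$$

The matrix $\widetilde W_G$ is the nearest point to $W_G$ on the sphere of radius $\sqrt\mu$, and $W'$ lies on that sphere. Thus

$$d_{\rm tr}(\omega_G,W'W'^*)\le\sqrt\mu\,\|\widetilde W_G-W'\|_2\le2\sqrt\mu\,\|W_G-W'\|_2.$$

The right side has expectation at most $2\sqrt{\mu r\lambda}$.

The matrix $W'W'^*-\sigma_I$ is an orthogonal sum of the $r$ matrices $\pi_i\begin{pmatrix}0&\sqrt{ab}\\\sqrt{ab}&b\end{pmatrix}$, or of the scalars $\pi_ib$ if $I=\emptyset$. Its positive eigenspace has dimension $r$ and carries trace $f(a,b)$. On that space, $\sigma_S$ has trace at most $r\lambda\le\sqrt{\mu r\lambda}$. Hence

$$d_{\rm tr}(W'W'^*,\sigma_{I\cup S})\ge f(a,b)-\sqrt{\mu r\lambda}.$$

The triangle inequality finishes the proof. $\square$

### D.2 Two auxiliary inequalities

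Let $\phi(u)=u\log u-u+1$. For $\ell\ge1$, $0\le u\le e^\ell$ and $v\ge0$,

$$\phi(u)\le50(v-1)^2+50\ell(\sqrt u-\sqrt v)^2. \tag{9}$$

There are three cases.

- If $u\le16$, use $\phi(u)\le(u-1)^2\le25(\sqrt u-1)^2$ and $|\sqrt v-1|\le|v-1|$.
- If $u>16$ and $v>u/4$, use $\phi(u)\le u^2$ and $v-1\ge3u/16$.
- If $u>16$ and $v\le u/4$, use $\phi(u)\le\ell u\le4\ell(\sqrt u-\sqrt v)^2$.

For nonnegative vectors, write $d_H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. This function is jointly convex. The second inequality is a weak form of the Hellinger chain rule (compare Jayram, 2009). Let $P,Q$ be laws of $(X_1,\dots,X_n)$, and let $P_t,Q_t$ be the conditional laws of $X_t$ given the past. Then

$$d_{\rm TV}(P,Q)\le9\sqrt s,\qquad\text{where }s=\mathbb E_P\sum_td_H^2(P_t,Q_t). \tag{10}$$

To prove it, assume $s\le1$ and put $Y_t=\sqrt{Q_t(X_t)/P_t(X_t)}-1$. Under $P$, given the past, $Y_t$ has mean $-d_H^2(P_t,Q_t)/2$ and second moment at most $d_H^2(P_t,Q_t)$. So $\mathbb E\sum Y_t^2\le s$. Orthogonality of martingale differences gives $\mathbb E|\sum Y_t|\le\sqrt s+s/2$.

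Except with probability $4s$, every $|Y_t|$ is at most $1/2$. On that event, $\log(Q/P)\ge2\sum Y_t-2\sum Y_t^2$. Hence $d_{\rm TV}(P,Q)=\mathbb E_P(1-Q/P)_+\le2\sqrt s+7s$, which proves (10).

### D.3 The transport argument

*Proof of Lemma 4.* Fix the tester's private randomness. Refining a POVM only adds information, so we may assume each POVM has rank-one elements $\psi_x\psi_x^*$. For the POVM of the current round, write $P_Z(x)=\psi_x^*Z\psi_x$. Put

$$\kappa=\lambda p,\qquad\tau=B+\sigma_{I\cup S},\qquad\rho_G=B+\omega_G,\qquad Z_G=B+W_GW_G^*.$$

Then $\mathbb EZ_G=\tau$ and $\rho_G\preceq e^\ell\tau$. Outcomes with $P_\tau(x)=0$ have zero weight under all these matrices and can be dropped.

**Step 1: a fixed measurement.** Fix a vector $\psi$, and put $u=\psi^*\sigma_I\psi$ and $v=\psi^*\sigma_S\psi$. The entries of $W_G^*\psi$ are $\sqrt{\pi_i}(\sqrt a\,\psi_i+\sqrt v\,\zeta_i)$, where the $\zeta_i$ are independent standard complex Gaussians. Therefore

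$$\operatorname{Var}(\psi^*Z_G\psi)=\sum_i\pi_i^2\big(2a|\psi_i|^2v+v^2\big)\le2pv(u+v).$$

We have $\psi^*\tau\psi\ge u+v$, and the values of $v$ sum to $b$ over a POVM. So every fixed POVM satisfies

$$\mathbb E\sum_x\frac{(P_{Z_G}(x)-P_\tau(x))^2}{P_\tau(x)}\le2pb. \tag{11}$$

**Step 2: coupling the posterior to the prior.** Generate the transcript from $\rho_G$. Let $\mathcal I_t$ be the mutual information between $G$ and the first $t$ outcomes $X_{\le t}$.

Talagrand's inequality, applied to the standard complex Gaussian law $\mathcal N$, says that any law $\nu$ has a coupling with $\mathcal N$ whose mean squared Euclidean distance is at most $\mathrm{KL}(\nu\|\mathcal N)$. Apply it to the posterior of $G$, for each value of $X_{\le t}$. We obtain a standard Gaussian matrix $G'$, *independent of $X_{\le t}$*, with

$$\mathbb E\|G-G'\|_2^2\le\mathcal I_t.$$

In particular, $G'$ is independent of the POVM used in round $t+1$.

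For any matrices $W,W'$ and any POVM, the reverse triangle inequality gives

$$d_H^2(P_{B+WW^*},P_{B+W'W'^*})\le\sum_x\|(W-W')^*\psi_x\|^2=\|W-W'\|_2^2.$$

We also have $\|W_G-W_{G'}\|_2^2\le\kappa\|G-G'\|_2^2$ and

$$\|\widetilde W_G-W_{G'}\|_2\le\big|\|W_{G'}\|_2-\sqrt\mu\big|+2\|W_G-W_{G'}\|_2.$$

The first term on the right has second moment at most

$$\frac{\operatorname{Var}\|W_{G'}\|_2^2}{\mu}=\frac1\mu\sum_{j\in S}q_j^2\sum_i\pi_i^2\le\kappa.$$

Combining these bounds, in round $t+1$,

$$\mathbb E\,d_H^2(P_{\rho_G},P_{Z_{G'}})\le8\kappa(1+\mathcal I_t). \tag{12}$$

**Step 3: information grows slowly.** Conditional mutual information is at most the expected divergence from any reference law that depends only on the past. Thus

$$\mathcal I_{t+1}-\mathcal I_t\le\mathbb E\,\mathrm{KL}(P_{\rho_G}\|P_\tau)=\mathbb E\sum_xP_\tau(x)\,\phi\Big(\frac{P_{\rho_G}(x)}{P_\tau(x)}\Big).$$

Apply (9) with $v=P_{Z_{G'}}(x)/P_\tau(x)$. Since $G'$ is independent of the POVM, (11) applies to it. Together with (12), this gives

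$$\mathcal I_{t+1}-\mathcal I_t\le100pb+400\ell\kappa(1+\mathcal I_t).$$

We have $\mathcal I_0=0$ and $400\ell\kappa n\le1$. It follows that $1+\mathcal I_t\le e(1+100npb)$ for all $t\le n$.

**Step 4: the transcripts are close.** Given $X_{\le t}$, the next outcome has law $\mathbb E[P_{\rho_G}\mid X_{\le t}]$ under the mixture. Under the null it has law $P_\tau=\mathbb E[P_{Z_{G'}}\mid X_{\le t}]$. By joint convexity and (12), the expected value of $d_H^2$ between these two laws is at most $8\kappa(1+\mathcal I_t)$. So (10) applies with $s\le8e\,n\kappa(1+100npb)$, which gives the stated bound. $\square$

## E Arbitrary Spectra

Let $\alpha=(\eta/\log(2d))^{C_0}$ and $k=\lceil\log_2(d/\alpha)\rceil+1$. A large absolute constant $C_0$ makes $k\alpha^{1/4}$ smaller than any prescribed constant times $\eta$. Eigenvalues above $\alpha/d$ fall into at most $k$ dyadic classes. The other eigenvalues have total mass at most $\alpha$.

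### E.1 Upper bound in Theorem 2

Use the enlarged head $H=\{i:q_i>(\alpha/n)^{2/3}\}\supseteq H_n$. If it is nonempty, apply Lemma 1 to it with $\mu=1$ and $\theta=\alpha/\sqrt{|H|}$. This enforces $\|\rho_H-\sigma_H\|_1\le\alpha$ with $O(n/\alpha^3)$ copies.

Split the other coordinates into the set $S_0$ of eigenvalues at most $\alpha/d$ and at most $k$ further classes $S_s$. Class $S_s$ has eigenvalues in $(\lambda_s/2,\lambda_s]$, where $\lambda_s\le(\alpha/n)^{2/3}$. Measure in the eigenbasis to enforce $|\operatorname{tr}\rho_{S_s}-q(S_s)|\le\alpha$ for all $s\ge0$.

For each $s\ge1$ with $n\sqrt{\lambda_s}\ge1$, apply Lemma 1 to $S_s$ with $\mu=1$ and $\theta_s^2=\alpha/(n\sqrt{\lambda_s})$. Since $|S_s|\le2/\lambda_s$, each such test costs $O((n/\alpha)\log k)$ at error $1/(100k)$. The total cost is at most $\Gamma n$.

Suppose $\rho$ satisfies all tested inequalities, and take $(w_{is})$ from Lemma 2. For $s\ge1$, call $i$ *forbidden* if $q_i>1/(n\sqrt{\lambda_s})$. There are at most $n\sqrt{\lambda_s}$ forbidden indices, so there are none unless $S_s$ was tested. By Cauchy–Schwarz and $\|\sigma_{S_s}\|_2\le\sqrt{\lambda_s}$,

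$$\sum_{i\text{ forbidden}}w_{is}\le(n\sqrt{\lambda_s})^{1/2}\big(\theta_s+\sqrt{\lambda_s}\big)\le2\sqrt\alpha.$$

Delete these entries and the column $s=0$. Then scale each column down, if necessary, so that its sum is at most $q(S_s)$. The mass removed is $O(k\sqrt\alpha)$. By (8), the sum of the $g$-terms falls by $O(\sqrt k\,\alpha^{1/4})$.

Spread each remaining $w_{is}$ over $j\in S_s$ in proportion to $q_j$. The rows in $H_n$ now form a plan. Each row $i\in H\setminus H_n$ contributes at most $q_i$, which is counted in $q(T_n)$. Hence

$$d_{\rm tr}(\rho,\sigma)\le R_q(n)+O(\sqrt k\,\alpha^{1/4})\le R_q(n)+\eta.\qquad\square$$

### E.2 Lower bound in Theorem 2

If $n\le\alpha^{-8}$, the claim follows from $N\ge1$. Otherwise put $\lambda_*=n^{-2/3}\le\alpha^4$ and take an optimal plan. Discard all coordinates with $q_i\le\alpha/d$. By (8), this lowers the value in (2) by $O(\sqrt\alpha)$.

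Let $T$ be the remaining tail, and let $Q$ be the set of remaining head coordinates with $q_i\le\lambda_*/\alpha^2$. Group the rest of the head into at most $k$ classes $I_s$, with eigenvalues in $(\nu_s/2,\nu_s]$. Discard the classes of mass $a_s<\alpha$. Let $\bar b_s$ be the mass that the plan sends from $T$ to $I_s$. Superadditivity and $g(a,b)\le a$ give

$$q(T\cup Q)+\sum_sg(a_s,\bar b_s)\ge R_q(n)-O(k\sqrt\alpha).$$

Independently assign each $j\in T$ to a set $S_s$ with probability $\sum_{i\in I_s}w_{ij}/q_j$. Put the unassigned coordinates, together with $Q$, in $S_0$. For $s\ge1$, the mass $b_s=q(S_s)$ has mean $\bar b_s$ and variance at most $\lambda_*\le\alpha^4$. So we can fix an assignment with $\sum_{s\ge1}|b_s-\bar b_s|\le k\alpha^2$.

Use the blocks $(I_s,S_s)$, together with the block $(\emptyset,S_0)$ with $r=\lfloor\alpha^4/\lambda_*\rfloor$. Omit any block whose second set is empty. By (8),

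$$\sum_{\rm blocks}f(a,b)\ge R_q(n)-O(k\sqrt\alpha).$$

For a block $s\ge1$, we have $r\le\alpha^2/\lambda_*$ and $p\le\nu_s/\alpha$. The definition of a plan gives $\lambda\le\min\{\lambda_*,4/(n\nu_s)^2\}$. For block $0$, we have $\lambda\le\lambda_*/\alpha^2$ and $p\le2\lambda_*/\alpha^4$. So every block satisfies

$$r\lambda\le\alpha^2,\qquad p\sqrt\lambda\le\frac2{\alpha^5n}.$$

The loss in (5) is $O(k\alpha)$, so the right side of (5) exceeds $R_q(n)-\eta$. With $\lfloor\alpha^7n\rfloor$ copies, Lemma 4 applies to every block, since $\ell=O(k)$. Its bounds sum to $O(k\alpha)\le1/4$. Therefore $N(\sigma,R_q(n)-\eta)\ge\alpha^7n\ge n/\Gamma$. $\square$

### E.3 Proof of Corollary 1

The first spectrum is harmonic. At $\varepsilon=1/3$, Theorem 1 gives the exponent $2-\sqrt3/2>1.13$.

For the second, multiply $1/(iL)$ by $1$ for $i\le d^{2/3}$, by $9$ for $d^{2/3}<i\le d^{0.7}$, and by $1/9$ for $i>d^{0.7}$. The three ranges have masses $2/3$, $3/10$ and $1/30$, each up to $O(1/L)$. Normalize and sort. The envelope holds before sorting, and sorting preserves it because both of its bounds decrease in $i$.

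The $\Theta(d^{2/3})$ entries that exceed $1/(Ld^{2/3})$ before normalization have mass $2/3+O(1/L)$. With the envelope, this gives $m_q(1/3)=\Theta(d^{2/3})$.

At $n=d^{1.05}$, the tail $T_n$ has mass $b=1/30+o(1)$. Hence $R_q(n)\le b+\sqrt b<1/4$ for large $d$. Theorem 2 with $\eta=1/12$ gives $N(\sigma,1/3)\le d^{1.05}\operatorname{polylog}d\le d^{1.06}$. $\square$
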